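# When Random Initialization Replaces Noise: A Nearly Tight Analysis of Gradient Descent for Generalized PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider plain gradient descent from a random start on non-convex problems, in particular on generalized PCA, which maximizes $x^\top Ax/x^\top Bx$ for symmetric $A$ and positive definite $B$ of order $n$. For $B=I$ the tight global rate is known, because the update matrices commute. To go beyond that case we prove a general principle for smooth maps: along orbits with a moderate *shadowing constant*, a random start simulates small noise injected at any later time. Consequently, on $C^3$ objectives with Lipschitz gradient and Hessian, unperturbed gradient descent attains the $\tilde O(\epsilon^{-2})$ second-order guarantee of perturbed gradient descent whenever this constant is polynomially bounded.

We then control the constant for generalized PCA, with no commutativity or warm-start assumption. With probability $0.99$, the global rate is $O\big(\frac{\kappa\log^4(2\kappa)}{\max\{\Delta,\epsilon\}}\log\frac{n\kappa}{\epsilon}\big)$ for a normalized step-size of order $\log^{-3}(2\kappa)$. Here $\kappa$ is the condition number of $B$, and $\Delta$ and $\epsilon$ are the relative gap and accuracy. When $\kappa$ and $1/\epsilon$ are polynomial in $n$, no constant normalized step-size up to $1/2$ improves the worst-case rate by more than a factor $O(\log^4(2\kappa))$.

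## 1 Introduction

Randomly initialized gradient descent almost surely avoids strict saddle points [2], but it may need exponential time to get past them [3]. Injected noise removes this danger [4], although in practice the noise is usually omitted. We ask when omitting it is justified. Our main example is

$$\max_{x\ne0}\ \rho(x)=\frac{x^\top Ax}{x^\top Bx},\qquad A=A^\top,\quad B\succ0, \tag{1}$$

which contains PCA, canonical correlation analysis and linear discriminant analysis. The gradient method for Problem (1) is

$$x_{t+1}=x_t+\eta\,(A-\rho(x_t)B)\,x_t. \tag{2}$$

It solves no linear system, and it is the prototype of preconditioned eigensolvers.

For $B=I$, Xu and Li [1] proved the global rate $O(\frac1{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$. In their argument all update matrices are polynomials in $A$, so they amplify the same fixed direction, and a random start has a sizable component along it. For general $B$ the update matrices do not commute. The amplified direction then depends on $\rho(x_0),\rho(x_1),\dots$, and hence on $x_0$ itself. The iteration could conceivably use up its randomness early and then steer itself towards a saddle point.

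Our *first goal* is a principle that excludes such behavior without using algebraic structure. Our *second goal* is to apply it to Problem (1). The contributions are as follows.

- We prove that a random start simulates later noise along orbits of a smooth map with bounded shadowing constant (Theorem 1).
- We deduce the saddle-escape guarantee of perturbed gradient descent for the unperturbed method, at a cost polylogarithmic in that constant (Theorem 3).
- We prove a global rate for Eq. (2) on every instance of Problem (1), for normalized step-sizes up to $c/\log^3(2\kappa)$ (Theorem 5). For bounded $\kappa$ it equals the rate of [1].

## 2 Related Work

Stable manifold arguments [2, 5] give saddle avoidance without a rate. Jin et al. [4] obtained $O(\epsilon^{-2}\log^4 n)$ iterations by adding noise. We borrow their idea of comparing two nearby orbits to show that the trapped points form a thin set. Rates without noise have relied on special structure, such as independent Gaussian measurements [6] or a very small initialization [7].

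Finite-time shadowing through a right inverse of the linearized orbit equations goes back to Chow and Palmer [8], and its least-squares form is due to Wang et al. [9]. Shadowing has been related to stochastic stability and to approximation in distribution [10, 11, 12]. It has also been used to compare gradient descent with its flow [13]. Theorem 1 adds a finite-time bound on the change of probability that is polynomial in the dimension and needs no hyperbolicity. To bound the shadowing constant we use monotone quadratic forms, following Lewowicz [14], with weights of the kind used in Carleman estimates.

For Problem (1), the sharp theory of Knyazev and Neymeyr [15] bounds the progress between consecutive eigenvalues. It gives an iteration count once $\rho(x_0)$ exceeds the second eigenvalue. Alimisis et al. [16] relaxed this starting condition for a variant of the method. Chen et al. [17] studied a stochastic version when $A$ and $B$ commute. Methods with inner linear solves converge globally and depend better on $\kappa$ [18], whereas our subject is the single-loop iteration. We know of no earlier global rate for it on general pairs $(A,B)$.

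Table 1: Rates of single-loop gradient iterations for Problem (1). Step-size and gap conventions differ slightly in [15].

| | Rate | $B$ | Start |
|---|---|---|---|
| Knyazev and Neymeyr [15] | $O(\frac\kappa\Delta\log\frac1\epsilon)$ | general | warm |
| Xu and Li [1] | $O(\frac1{\max\{\Delta,\epsilon\}}\log\frac n\epsilon)$ | $I$ | random |
| This work | $O(\frac{\kappa\log^4(2\kappa)}{\max\{\Delta,\epsilon\}}\log\frac{n\kappa}\epsilon)$ | general | random |

## 3 Notions and Notations

Norms are Euclidean or spectral. We write $Q[\xi]=\xi^\top Q\xi$, and $\|\xi\|_Q^2=Q[\xi]$ when $Q\succ0$. A scalar added to a matrix stands for a multiple of $I$. The letter $C$ denotes absolute constants.

The generalized eigenvalues of $(A,B)$ are $\lambda_1\ge\dots\ge\lambda_n$, with $\lambda_1>\lambda_n$. As in [1], $\Delta$ is the distance from $\lambda_1$ to the next distinct eigenvalue, divided by $\lambda_1-\lambda_n$. Put
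$$\kappa=\|B\|\|B^{-1}\|,\qquad \bar\eta=\eta\|B\|(\lambda_1-\lambda_n),$$
and call $\bar\eta$ the normalized step-size. Eq. (2) is homogeneous, so rescaling the iterates has no effect and we omit it.

Now let $\Phi:\Omega\to\mathbb R^n$ be a $C^2$ map on an open set $\Omega\subseteq\mathbb R^n$, and fix a horizon $T\ge1$. Let $x_0$ be random with a positive density $p$, and let $\mathbf x=(x_0,\dots,x_T)$ be its orbit. For $\mathbf e=(e_0,\dots,e_{T-1})$, the perturbed orbit $\mathbf x^{\mathbf e}$ starts at $x_0$ and follows $x^{\mathbf e}_{t+1}=\Phi(x^{\mathbf e}_t)+e_t$. Events about an orbit include the requirement that it stays in $\Omega$.

With $J_t=D\Phi(x_t)$, define the surjective linear map
$$\mathcal L(v_0,\dots,v_T)=(v_{t+1}-J_tv_t)_{0\le t<T}.$$
The **shadowing constant** is $K_T(x_0)=\|\mathcal L^\dagger\|$, the norm of the pseudo-inverse. It measures how small the linear response to a perturbation can be made when the starting point may be adjusted.

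For $\Lambda\ge1$, we call $x_0$ **$\Lambda$-regular** if

1. $K_T(x_0)\le\Lambda$;
2. the balls of radius $1/\Lambda$ around $x_0,\dots,x_T$ lie in $\Omega$, and $\|D^2\Phi\|\le\Lambda$ on them;
3. $\log p$ is $\Lambda$-Lipschitz on the first of these balls.

## 4 Shadowing Analysis

We first show that an unperturbed orbit is unlikely to do anything that a slightly perturbed orbit is unlikely to do.

**Theorem 1** *If $\|\mathbf e\|\le 1/(18nT\Lambda^3)$, then every Borel set $\mathcal E$ of sequences satisfies*
$$\mathbb P\big(x_0\text{ is }\Lambda\text{-regular},\ \mathbf x\in\mathcal E\big)\le \exp\big(18nT\Lambda^3\|\mathbf e\|\big)\ \mathbb P\big(\operatorname{dist}(\mathbf x^{\mathbf e},\mathcal E)\le2\Lambda\|\mathbf e\|\big).$$

**Proof** For $\mathbf z\in\Omega^{T+1}$ let $\mathcal D(\mathbf z)=(z_{t+1}-\Phi(z_t))_{t<T}$. Its derivative $\mathcal L(\mathbf z)$ is surjective, so
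$$Y(\mathbf z)=\mathcal L(\mathbf z)^\dagger\mathbf e$$
is a $C^1$ vector field. Its time-one map $F$ is injective and $C^1$ on an open set, and $\mathcal D\circ F=\mathcal D+\mathbf e$. Thus $F$ turns exact orbits into perturbed ones.

Let $x_0$ be $\Lambda$-regular. On the ball $\|\mathbf z-\mathbf x\|\le1/(2\Lambda^2)$ we have $\|\mathcal L(\mathbf z)-\mathcal L(\mathbf x)\|\le1/(2\Lambda)$, and hence $\|\mathcal L(\mathbf z)^\dagger\|\le2\Lambda$. The identity
$$d\mathcal L^\dagger=-\mathcal L^\dagger(d\mathcal L)\mathcal L^\dagger+(I-\mathcal L^\dagger\mathcal L)(d\mathcal L)^\top(\mathcal L\mathcal L^\top)^{-1}$$
gives $\|DY\|\le8\Lambda^3\|\mathbf e\|$ on this ball. The flow line from $\mathbf x$ has speed at most $2\Lambda\|\mathbf e\|$, so it stays in the ball until time one. Since $|\operatorname{div}Y|\le n(T+1)\|DY\|$, Liouville's formula yields
$$\|F(\mathbf x)-\mathbf x\|\le2\Lambda\|\mathbf e\|,\qquad \det DF(\mathbf x)\ge\exp(-16nT\Lambda^3\|\mathbf e\|). \tag{3}$$

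The key point is that this determinant is also the Jacobian of the induced map on starting points. The map $G(\mathbf z)=(z_0,\mathcal D(\mathbf z))$ is injective, and its derivative is triangular with unit diagonal. So $G$ is a volume-preserving change of coordinates, in which $F$ reads
$$(z_0,\mathbf w)\mapsto(\psi(z_0,\mathbf w),\ \mathbf w+\mathbf e).$$
Therefore $\Psi=\psi(\cdot,0)$ is injective and $C^1$, and $\det D\Psi(x_0)=\det DF(\mathbf x)$. Moreover, $F(\mathbf x)$ is the perturbed orbit started at $\Psi(x_0)$.

Let $U$ be the set of $\Lambda$-regular points whose orbit lies in $\mathcal E$. On $U$ we have $p\le\exp(2\Lambda^2\|\mathbf e\|)\,p\circ\Psi$. Hence
$$\int_Up\le \exp(18nT\Lambda^3\|\mathbf e\|)\int_U(p\circ\Psi)\det D\Psi=\exp(18nT\Lambda^3\|\mathbf e\|)\int_{\Psi(U)}p.$$
By Eq. (3), every perturbed orbit started in $\Psi(U)$ is within $2\Lambda\|\mathbf e\|$ of $\mathcal E$. $\square$

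**Remark 1** The bound can be averaged over any noise $\mathbf e$ that is independent of $x_0$ and obeys the norm constraint. Note that the proof controls only the determinant of $D\Psi$ and needs no bound on its norm.

We will use Theorem 1 in the following form.

**Lemma 2** *Let $s\ge1$, $s+\tau\le T$ and $0<\sigma\le1/(18nT\Lambda^3)$, and let $\mathcal W\subseteq(\mathbb R^n)^{\tau+1}$ be Borel. Call $z$ trapped if $(z,\Phi(z),\dots,\Phi^\tau(z))$ is termwise within $3\Lambda\sigma$ of an element of $\mathcal W$. Suppose that each ball of radius $\sigma$ has a direction such that any two trapped points of the ball differing along that direction are at most $\omega$ apart. Then*
$$\mathbb P\big(x_0\text{ is }\Lambda\text{-regular},\ (x_s,\dots,x_{s+\tau})\in\mathcal W\big)\le3\sqrt n\,\omega/\sigma .$$

**Proof** Average Theorem 1 over $e_{s-1}$ uniform in the ball of radius $\sigma$, with all other $e_t$ equal to zero. The exponential factor is below $3$, and the event on the right implies that $x_s^{\mathbf e}$ is trapped. Given $x_0$, this point is uniform in a ball of radius $\sigma$. By Fubini's theorem the event has probability at most $\omega V_{n-1}/(\sigma V_n)\le\sqrt n\,\omega/\sigma$, where $V_n$ is the volume of the unit ball in $\mathbb R^n$. $\square$

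**Theorem 3** *Let $f\in C^3(\mathbb R^n)$ be bounded below, with $\ell$-Lipschitz gradient and $H$-Lipschitz Hessian. Run $x_{t+1}=x_t-\eta\nabla f(x_t)$ with $\eta\le1/\ell$ from $x_0\sim N(\bar x,I)$. Fix $T,K\ge1$, $\epsilon>0$ and $\delta\in(0,1)$, and put*
$$L=\log\big(2nTK(1+\eta H)(1+\epsilon/H)/\delta\big).$$
*With probability at least $1-\delta$, either $K_T(x_0)>K$, or all but*
$$O\Big(\frac{(f(x_0)-\inf f)\,L^2}{\eta\epsilon^2}+\frac{L}{\eta\sqrt{H\epsilon}}\Big)$$
*of the iterates $x_1,\dots,x_T$ satisfy $\|\nabla f(x_t)\|\le\epsilon$ and $\nabla^2f(x_t)\succeq-\sqrt{H\epsilon}$.*

**Proof** Put $\gamma=\sqrt{H\epsilon}$ and $f_0=f(x_0)-\inf f$. Each step lowers $f$ by at least $\|x_{t+1}-x_t\|^2/(2\eta)$. So at most $2f_0/(\eta\epsilon^2)$ iterates violate the gradient condition. The Hessian condition can fail only if $\gamma\le\ell$, so we assume $\eta\gamma\le1$. Take
$$\Lambda=1+K+\eta H+\sqrt{2n/\delta},\quad \sigma=\min\Big\{\frac1{18nT\Lambda^3},\frac{\gamma}{48H\Lambda T}\Big\},\quad \tau=\Big\lceil\frac{CL}{\eta\gamma}\Big\rceil .$$
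With probability at least $1-\delta/2$ we have $\|x_0-\bar x\|\le\sqrt{2n/\delta}$, and then $K_T(x_0)\le K$ implies $\Lambda$-regularity. We may assume $\tau<T$.

Let $\mathcal W$ consist of the paths of length at most $\gamma/(8H)$ whose first point has $\lambda_{\min}(\nabla^2f)\le-\gamma$. A trapped point then has $\lambda_{\min}(\nabla^2f)\le-\gamma+3H\Lambda\sigma$, and its next $\tau$ steps have total length at most $\gamma/(4H)$.

In a ball of radius $\sigma$ containing a trapped point, choose the direction of a bottom eigenvector of the Hessian at that point. Consider two trapped points of the ball that differ along this direction. The difference of their orbits obeys $d_{t+1}=M_td_t$. Here $M_t\succeq0$ is the average of $I-\eta\nabla^2f$ over the segment joining the two iterates.

Let $q_t=M_t[d_t]/\|d_t\|^2$, so that $q_0\ge1+3\eta\gamma/4$. Multiplying a vector by $M_t\succeq0$ does not lower its Rayleigh quotient for $M_t$. Also $\sum_t\|M_{t+1}-M_t\|\le\eta\gamma/4$. Hence $q_t\ge1+\eta\gamma/2$ throughout, and
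$$\exp(\eta\gamma\tau/3)\,\|d_0\|\le\|d_\tau\|\le2\sigma+\gamma/(2H)\le\gamma/H.$$
Lemma 2 applies with $\omega=(\gamma/H)\exp(-\eta\gamma\tau/3)$. For $C$ large, a union bound over $s$ costs at most $\delta/2$.

Outside the two exceptional events, suppose $K_T(x_0)\le K$. Then every $s\in[1,T-\tau]$ that violates the Hessian condition starts a window of length above $\gamma/(8H)$. By Cauchy–Schwarz,
$$f(x_s)-f(x_{s+\tau})\ge\frac{\gamma^2}{128H^2\eta\tau}.$$
Each step lies in at most $\tau$ windows. So there are at most $128H^2\eta\tau^2f_0/\gamma^2=O(f_0L^2/(\eta\epsilon^2))$ such $s$. The last $\tau$ indices account for the second term. $\square$

The next criterion bounds the shadowing constant.

**Lemma 4** *Let $M\ge1$. Suppose that symmetric matrices $Q_0,\dots,Q_T$ of norm at most $M$ satisfy $Q_t[J_t^\top\xi]-Q_{t+1}[\xi]\ge\|\xi\|^2$ for all $\xi$ and all $t<T$. Then $K_T\le3M$.*

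**Proof** Take $\boldsymbol\xi=(\xi_1,\dots,\xi_T)$, $\xi_0=0$ and $\mathbf w=\mathcal L^\top\boldsymbol\xi$. Then $w_t=\xi_t-J_t^\top\xi_{t+1}$ for $t<T$, and $w_T=\xi_T$. Summing the hypothesis gives
$$\|\boldsymbol\xi\|^2\le\sum_{t=0}^T\big(Q_t[\xi_t-w_t]-Q_t[\xi_t]\big)\le M\big(2\|\boldsymbol\xi\|\|\mathbf w\|+\|\mathbf w\|^2\big).$$
Hence $\|\boldsymbol\xi\|\le3M\|\mathcal L^\top\boldsymbol\xi\|$. $\square$

**Remark 2** In Theorem 3, suppose that $\eta\le1/(2\ell)$ and that along the orbit
$$\nabla^2f(x_{t+1})\succeq\nabla^2f(x_t)-\eta(\nabla^2f(x_t))^2.$$
Put $N_t=-\eta\nabla^2f(x_t)$ and $\mu_t=(T-t)/(4T^2)$. Then
$$J_t(N_t+\mu_t)J_t-(N_{t+1}+\mu_{t+1})\succeq\tfrac12N_t^2+2\mu_tN_t+\tfrac1{4T^2}\succeq\tfrac1{8T^2}.$$
Lemma 4 gives $K_T\le18T^2$. So this pointwise condition alone makes noise unnecessary.

## 5 Global Analysis for Generalized PCA

For Problem (1), no hypothesis on the shadowing constant is needed.

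**Theorem 5** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $0<\bar\eta\le c/\log^3(2\kappa)$. Start Eq. (2) from $x_0\sim N(0,\Sigma)$, where $\Sigma\succ0$ has condition number $\chi$. With probability at least $1-\delta$, we have $\lambda_1-\rho(x_T)\le\epsilon(\lambda_1-\lambda_n)$ for all*
$$T\ge\frac{C\,\kappa\log(2\kappa)}{\bar\eta\max\{\Delta,\epsilon\}}\,\log\frac{n\kappa\chi}{\bar\eta\,\epsilon\,\delta}.$$

**Proof** By shifting $A$ by a multiple of $B$ and rescaling, we may assume that $\lambda_n=0$, $\lambda_1=1$, $\|B\|=1$, $\eta=\bar\eta$ and $I\preceq\Sigma\preceq\chi I$. Let $\Phi$ be the map (2) on $\Omega=\mathbb R^n\setminus\{0\}$. Write
$$\rho_t=\rho(x_t),\quad S_t=A-\rho_tB,\quad r_t=S_tx_t,\quad u_t=\frac{\eta\|r_t\|}{\|x_t\|_B},\quad \nu_t=\rho_{t+1}-\rho_t .$$
Since $-B\preceq S_t\preceq B$, we have $\|S_t\|\le1$, $\|r_t\|\le\|x_t\|_B$ and $u_t\le\eta$. Since $x_t^\top r_t=0$ and $\|x_{t+1}\|_B/\|x_t\|_B\in[1-u_t,1+u_t]$,
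$$\eta\nu_t=\frac{\eta^2(2+\eta S_t)[r_t]}{\|x_{t+1}\|_B^2}\in[u_t^2,\,3u_t^2]. \tag{4}$$
So $\rho_t$ is nondecreasing and $\sum_tu_t^2\le\eta$. From $\|x_{t+1}\|^2=\|x_t\|^2+\eta^2\|r_t\|^2$ we get $\|x_0\|\le\|x_t\|\le2\|x_0\|$. Differentiation gives $\nabla\rho(x_t)=2r_t/\|x_t\|_B^2$ and $\|\nabla^2\rho(x)\|\le10/\|x\|_B^2$. Hence $\|\nabla\rho(x)\|$ and $\|D^2\Phi(x)\|$ are both at most $2\sqrt\kappa/\|x\|$.

For real $a$, let $\gamma(a)=\lambda_{\max}(A-aB)$. Then $\gamma(1)=0$, and for $a<b$,
$$\frac{b-a}\kappa\le\gamma(a)-\gamma(b)\le b-a,\qquad (b-a)B\preceq\gamma(a)-(A-bB). \tag{5}$$

We need two deterministic lemmas, proved at the end of this section. The first says that orbits which make little progress separate quickly. The second says that an orbit which has progressed on schedule has a small shadowing constant. Let $c_0=1/2000$.

**Lemma 6** *Let $0<\Gamma\le1$, $\gamma(a)=2\Gamma$ and $\gamma(b)\in[\Gamma/2,3\Gamma/2]$. Suppose that two orbits $x_t,y_t$ have Rayleigh quotients in $[b,\,b+c_0(b-a)]$ for $0\le t\le\tau$. If $y_0-x_0$ is a top eigenvector of $A-bB$, then $\|y_\tau-x_\tau\|\ge\frac14\exp(\eta\Gamma\tau/16)\,\|y_0-x_0\|$.*

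**Lemma 7** *If $\Theta\ge1$ and $\gamma(\rho_t)\le\Theta/(\eta(t+1))$ for all $t\le T$, then*
$$\log K_T(x_0)\le\log(9T^2/\eta)+C\,\Theta\big(\eta\log^2(2\kappa)+\sqrt\eta\big).$$

Put $\bar\epsilon=\frac12\max\{\Delta,\epsilon\}$, $L=C_1\log\frac{n\kappa\chi}{\eta\bar\epsilon\delta}$ and $\Lambda=\exp(L/8)$. We choose $c$ small first and $C_1$ large afterwards.

*Step 1: cells.* For each $\Gamma\in\{1,\frac12,\frac14,\dots\}$ with $\Gamma\ge\bar\epsilon/\kappa$, define $a$ by $\gamma(a)=2\Gamma$. Call $\{\rho:\Gamma/2\le\gamma(\rho)\le\Gamma\}$ the level $\Gamma$. By Eq. (5) these levels cover $[0,1-\bar\epsilon)$, and $\Gamma\le\rho-a\le2\kappa\Gamma$ on level $\Gamma$. So each level is covered by $O(\log(2\kappa))$ cells
$$\mathcal I=[\,a+h,\ a+(1+c_0/2)h\,]$$
whose left endpoints lie in that level. Set
$$\tau_{\mathcal I}=\Big\lceil\frac{16L}{\eta\Gamma}\Big\rceil,\qquad T_1=1+\sum_{\mathcal I}\tau_{\mathcal I}=O\Big(\frac{\kappa\log(2\kappa)L}{\eta\bar\epsilon}\Big).$$
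A *stall* is a pair $(s,\mathcal I)$ with $s\ge1$ and $\rho_t\in\mathcal I$ for all $s\le t\le s+\tau_{\mathcal I}$. If $\rho_{T_1}<1-\bar\epsilon$, then monotonicity and the pigeonhole principle give a stall that ends by time $T_1$.

*Step 2: the start is regular up to the first stall.* With probability at least $1-\delta/2$ we have $\delta/4\le\|x_0\|\le2\sqrt{\chi n/\delta}$. Assume this. Among the stalls ending by time $T_1$, take one with the earliest end $T=s+\tau_{\mathcal I}$.

During the times $1,\dots,T$, each cell $\mathcal I'$ is occupied at most $\tau_{\mathcal I'}+1$ times. If $t\le T$ and $\rho_t$ lies in level $\Gamma$, summing over that level and the earlier ones gives $t+1\le CL\log(2\kappa)/(\eta\Gamma)$. If $\rho_t$ lies beyond all levels, the same bound holds with the smallest $\Gamma$. In both cases $\gamma(\rho_t)\le\Gamma$, so Lemma 7 applies with $\Theta=CL\log(2\kappa)$:
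$$\log K_T(x_0)\le\log(9T_1^2/\eta)+C\sqrt c\,L\le L/8 .$$
Moreover $\Lambda\ge16\sqrt{\kappa\chi n}/\delta$. So $x_0$ is $\Lambda$-regular for the horizon $T$, and $\delta/4\le\|x_t\|\le\Lambda$ for all $t$.

*Step 3: regular starts rarely stall.* Fix $(s,\mathcal I)$ and use the horizon $s+\tau_{\mathcal I}\le T_1$. Let $\mathcal W$ consist of the windows all of whose points $z$ satisfy $\rho(z)\in\mathcal I$ and $\delta/4\le\|z\|\le\Lambda$. Take $\sigma=c_0\bar\epsilon/(18\kappa nT_1\Lambda^3)$.

Along a trapped orbit, $\rho$ stays within $3\Lambda^2\sigma\le c_0\Gamma/8$ of $\mathcal I$. Put $b=a+h-c_0\Gamma/8$. Since $h\ge\Gamma$, this enlarged cell lies in $[b,\,b+c_0(b-a)]$. Also $\gamma(b)\in[\Gamma/2,3\Gamma/2]$ by Eq. (5).

Two trapped orbits end at most $4\Lambda$ apart. By Lemma 6, Lemma 2 therefore applies with $\omega=16\Lambda\exp(-L)$. There are at most $T_1^2$ pairs $(s,\mathcal I)$, so the total probability is
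$$O\big(\kappa n^{3/2}T_1^3\exp(-L/2)/\bar\epsilon\big),$$
which is at most $\delta/2$ for $C_1$ large. Thus $\rho_{T_1}\ge1-\bar\epsilon$ with probability at least $1-\delta$.

*Step 4: local convergence.* If $\epsilon\ge\Delta/2$, we are done. Otherwise $\rho_t\ge1-\Delta/2$ for $t\ge T_1$. No eigenvalue lies in $(1-\Delta,1)$, so expanding $x_t$ in generalized eigenvectors gives Temple's inequality
$$\|r_t\|^2_{B^{-1}}\ge(1-\rho_t)(\rho_t-1+\Delta)\|x_t\|_B^2.$$
By Eq. (4), $\nu_t\ge\frac{\eta\Delta}{2\kappa}(1-\rho_t)$. Another $O(\frac{\kappa}{\eta\Delta}\log\frac1\epsilon)$ steps complete the proof. $\square$

**Remark 3** Let $\theta_T$ be the angle, in the $B$-inner product, between $x_T$ and the leading eigenspace. In the normalization above, $\sin^2\theta_T\le(1-\rho_T)/\Delta$. Replacing $\epsilon$ by $\epsilon\Delta$ thus gives a gap-dependent rate for the eigenvector.

It remains to prove the two lemmas.

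**Proof of Lemma 6** Let $h=b-a$, $d_t=y_t-x_t$ and $R_t=(2\Gamma-S_t)^{-1}$. Here $S_t,r_t,u_t,\nu_t$ belong to the orbit $x_t$, and $\tilde r_t,\tilde u_t$ belong to $y_t$. By Eq. (5),
$$0\prec R_t\preceq2/\Gamma,\qquad hB\preceq R_t^{-1},\qquad R_{t+1}\succeq R_t/(1+\nu_t/h). \tag{6}$$
The matrix $S_t$ is self-adjoint in the $R_t$-inner product. Its Rayleigh quotient at $d_t$ in that inner product is $q_t=2\Gamma-p_t$, where
$$p_t=\|d_t\|^2/\|d_t\|_{R_t}^2\ge\Gamma/2.$$
Comparing $R_0$ with $(2\Gamma-A+bB)^{-1}$ as in Eq. (6) gives $p_0\le\frac32(1+c_0)\Gamma$. We show by induction that $p_t\le7\Gamma/4$, that is, $q_t\ge\Gamma/4$. Assume this up to time $t$, and drop the index.

*The two shifts are close.* Put $\theta=\rho(y)-\rho(x)$, $m^2=\|x\|_B^2+\|y\|_B^2$ and $\bar r=\|r\|+\|\tilde r\|$. Then $|\theta|\le c_0h$, and direct expansion gives
$$Sd=\tilde r-r+\theta By,\qquad \theta\,(m^2-\|d\|_B^2)=2d^\top(r+\tilde r). \tag{7}$$
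Let $D=\|d\|_{R^{-1}}$ and $P=16\Gamma R-I$. The matrix $P$ commutes with $R$, and $\|P\|\le31$. The induction hypothesis gives $2\Gamma\|d\|^2\le16\Gamma\,d^\top RSd$. Hence, by Eqs. (6) and (7),
$$D^2=2\Gamma\|d\|^2-S[d]\le(Pd)^\top Sd\le31\|d\|\bar r+31|\theta|mD/\sqrt h .$$
So $D^2\le62\|d\|\bar r+961\theta^2m^2/h$. The second identity in Eq. (7) gives $|\theta|m^2\le2\|d\|\bar r+c_0D^2$. Together these imply $|\theta|m^2\le3\|d\|\bar r$.

The next difference is $d'=(1+\eta S)d+z$ with $z=-\eta\theta By$. We have $\|By\|_R\le m/\sqrt h$ and $\eta\bar r\le m\sqrt{u^2+\tilde u^2}$. Therefore
$$\|z\|_R\le\zeta_t\|d\|_R,\qquad \zeta_t^2:=16\Gamma(u_t^2+\tilde u_t^2)/h.$$
By Eq. (4), $\sum_{t<\tau}\zeta_t^2\le32c_0\eta\Gamma$. In particular $\zeta_t\le1/2$.

*The Rayleigh quotient persists.* Write $d'=(1+\eta q)d+v$ with $v=\eta(S-q)d+z$. We have $\langle d,(S-q)d\rangle_R=0$, $q\in[0,1]$ and $2\langle v-z,v\rangle_R\ge\|v\|_R^2-\|z\|_R^2$. These give
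$$\langle d',(S-q)d'\rangle_R\ge\frac{1+\eta q}{\eta}\big(\|v\|_R^2-\|z\|_R^2\big)-2\|v\|_R^2\ge-\frac2\eta\|z\|_R^2 .$$
Pairing $d'$ with $d$ gives $\|d'\|_R\ge(1+\eta q-\zeta_t)\|d\|_R\ge\frac12\|d\|_R$. With Eq. (6) we obtain $p_{t+1}\le(1+\nu_t/h)(p_t+8\zeta_t^2/\eta)$. Since $\sum_{t<\tau}\nu_t\le c_0h$,
$$p_{t+1}\le\exp(c_0)\big(\tfrac32(1+c_0)+256c_0\big)\Gamma<7\Gamma/4 .$$
This closes the induction.

*Growth.* By Cauchy–Schwarz, $\sum_{t<\tau}\zeta_t\le\sqrt{32c_0\eta\Gamma\tau}$. Hence
$$\log\frac{\|d_\tau\|_{R_\tau}}{\|d_0\|_{R_0}}\ge\sum_{t<\tau}\Big(\frac{\eta\Gamma}8-2\zeta_t\Big)-c_0\ge\frac{\eta\Gamma\tau}{16}-\frac12 .$$
The claim follows because $p_\tau/p_0\ge2/7$. $\square$

**Proof of Lemma 7** We construct quadratic forms for Lemma 4.

*One step.* Drop the index $t$ and use primes for time $t+1$. Let $N=\eta S$, and let $N_-\succeq0$ be its negative part. Put $\phi=N_-[r]/\|r\|^2\in[0,\eta]$, with $\phi=0$ if $r=0$. Differentiating Eq. (2) gives
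$$J^\top\xi=(1+N)\xi-2z,\qquad z=\frac{\eta\,x^\top B\xi}{\|x\|_B^2}\,r,\qquad\|z\|\le u\|\xi\|_B .$$
For $\mu\in[0,\frac12]$ let $y=(N+\mu)\xi-2z$, so that $J^\top\xi=(1-\mu)\xi+y$. Expanding and then minimizing over $y$,
$$\begin{aligned}(N+\mu)[J^\top\xi]-(1-\mu)^2(N+\mu)[\xi]&=(2-\mu+N)[y]+4(1-\mu)y^\top z\\&\ge-4(1-\mu)^2(2-\mu+N)^{-1}[z].\end{aligned}$$
Since $4/(2-v)\le2+2v$ for $v\in[0,1]$, and $z$ is parallel to $r$,
$$4(2-\mu+N)^{-1}[z]\le(2+2\mu+2\phi)u^2\|\xi\|_B^2 .$$
On the other hand, $N=N'+\eta\nu B$, and Eq. (4) gives $\eta\nu\ge(2-\phi-4u)u^2$. The leading terms $2u^2\|\xi\|_B^2$ cancel, which leaves
$$\frac{(N+\mu)[J^\top\xi]}{(1-\mu)^2}\ge\big(N'+(1-2u^2)\mu-EB\big)[\xi],\qquad E:=(3\phi+4u)u^2\le7\eta^2\nu . \tag{8}$$

*Absorbing the error.* We claim that there are $\alpha_t\ge0$ and $\beta_t\in[0,2E_t]$, for $t<T$, such that
$$E_tB\preceq\beta_t-\alpha_tN_{t+1},\qquad\sum_t\alpha_t\le1,\qquad\sum_t(t+1)\beta_t\le C\Theta\big(\eta\log^2(2\kappa)+\sqrt\eta\big). \tag{9}$$
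Let $t_0=\lceil\Theta\kappa^3/\eta\rceil$, and let $t_*$ minimize $u_t$ over $t_0\le t<2t_0$, continuing the orbit past $T$ if necessary. Then $(t_*+1)u_{t_*}^2\le2\eta$.

Split the times $t<\min\{t_*,T\}$ into blocks $2^i\le t+1<2^{i+1}$. In block $i$, let $\Gamma=\Theta/(\eta2^i)$, define $a$ by $\gamma(a)=2\Gamma$, and set
$$h_t=\rho_{t+1}-a,\qquad\alpha_t=\frac{E_t}{\eta h_t},\qquad\beta_t=\frac{2\Gamma E_t}{h_t}.$$
Eq. (5) gives the matrix inequality in Eq. (9). From the start of the block onwards $0\le\gamma(\rho_t)\le\Gamma$, so $\Gamma\le\rho_t-a\le2\kappa\Gamma$. Hence $\beta_t\le2E_t$, and the sum of $\nu_t/h_t$ over the block is at most $\min\{\log(2\kappa),1/\Gamma\}$.

Every block has $\Gamma\ge1/(4\kappa^3)$, so the sum of $\nu_t/h_t$ over all blocks is at most $C\log^2(2\kappa)$. By Eq. (8), $\alpha_t\le7\eta\nu_t/h_t$ and $(t+1)\beta_t\le28\eta\Theta\nu_t/h_t$. These times therefore satisfy the two sum bounds in Eq. (9).

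For $t_*\le t<T$, take $\alpha_t=0$ and $\beta_t=E_t$. Here $g_t=1-\rho_t$ satisfies $g_t\le\kappa\Theta/(\eta(t+1))\le\kappa^{-2}$. Using $u_t^2\le\eta\nu_t\le\eta g_t$ and summing over these times,
$$\sum(t+1)u_t^3\le\kappa\Theta\sqrt\eta\sum\frac{g_t-g_{t+1}}{\sqrt{g_t}}\le2\kappa\Theta\sqrt{\eta g_{t_*}}\le2\Theta\sqrt\eta ,$$
where terms with $g_t=0$ are omitted.

Next, $r_{t+1}=(1+N_t)r_t-\nu_tBx_{t+1}$ and $\|(1+N_t)r_t\|^2\le(1-\phi_t+3\eta\gamma(\rho_t))\|r_t\|^2$. With Eq. (4) these give
$$\phi_tu_t^2\le u_t^2-u_{t+1}^2+3\eta\gamma(\rho_t)u_t^2+Cu_t^3 .$$
Multiply by $t+1$ and sum by parts:
$$\sum(t+1)\phi_tu_t^2\le(t_*+1)u_{t_*}^2+\eta+3\Theta\eta+C\Theta\sqrt\eta\le C\Theta\sqrt\eta .$$
This proves Eq. (9).

*The forms.* Set $\mu_T=0$ and define, backwards in time,
$$(1-2u_t^2)\mu_t=(1+\alpha_t)(\mu_{t+1}+\eta/T^2)+\beta_t .$$
Since $\sum\alpha_t\le1$ and $\sum u_t^2\le\eta$,
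$$\mu_t\le C\Big(\frac\eta T+\sum_{j\ge t}\beta_j\Big)\le C\eta\le\frac12,\qquad \bar\mu:=\sum_t\mu_t\le C\Big(\eta+\sum_t(t+1)\beta_t\Big).$$
Let $W_0=1$ and $W_{t+1}=(1-\mu_t)^2(1+\alpha_t)W_t$, so that $\exp(-4\bar\mu)\le W_t\le3$. Put $Q_t=W_t(N_t+\mu_t)$, which has norm at most $3$. By Eqs. (8) and (9),
$$Q_t[J_t^\top\xi]-Q_{t+1}[\xi]\ge\eta T^{-2}\exp(-4\bar\mu)\|\xi\|^2 .$$
After rescaling the forms, Lemma 4 gives $K_T\le9T^2\exp(4\bar\mu)/\eta$. $\square$

## 6 Commuting Versus Non-Commuting

Commuting pairs already force almost the whole bound of Theorem 5. Take $0<\Delta<1$, $\epsilon\le\Delta/2$, $\bar\eta\le1/2$ and
$$B=\operatorname{diag}(\tfrac1\kappa,\dots,\tfrac1\kappa,1),\qquad A=\tfrac1\kappa\operatorname{diag}(1,1-\Delta,\dots,1-\Delta,0).$$
Let $w_t$ be the squared first coordinate of $x_t$, divided by the squared norm of coordinates $2,\dots,n-1$. Then
$$w_{t+1}\le(1+2\bar\eta\Delta/\kappa)^2w_t,\qquad 1-\rho_t\ge\Delta/(1+w_t).$$
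A standard Gaussian start has $w_0=O(1/n)$ with probability at least $0.9$. For large $n$, accuracy $\epsilon$ therefore takes
$$\Omega\Big(\frac{\kappa}{\bar\eta\Delta}\log\frac{n\Delta}{\epsilon}\Big)$$
steps. Choosing $\Delta=2\epsilon$ gives the gap-free counterpart.

Suppose that the arguments of the logarithm in Theorem 5 are polynomial in $n$. Then, at any admissible step-size, the loss of commutativity costs at most a factor $O(\log(2\kappa))$ in the worst case. With $\bar\eta=c/\log^3(2\kappa)$, the rate is within $O(\log^4(2\kappa))$ of the best possible for any constant $\bar\eta\le1/2$.

Non-commuting pairs also arise from preconditioning. For a fixed $P\succ0$, consider
$$x_{t+1}=x_t+\eta P(A-\rho(x_t)B)x_t .$$
The vectors $P^{-1/2}x_t$ follow Eq. (2) for the pair $(P^{1/2}AP^{1/2},P^{1/2}BP^{1/2})$, which has the same eigenvalues. Theorem 5 applies with $\kappa$ and $\bar\eta$ computed for this pair. For a standard Gaussian $x_0$, the number $\chi$ is the condition number of $P$. So any preconditioner with $\kappa=O(1)$, used with a small enough constant $\bar\eta$, gives the global rate $O(\frac1{\max\{\Delta,\epsilon\}}\log\frac{n\chi}{\epsilon\delta})$.

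## 7 Conclusions

We showed that the randomness of a starting point can do the work of later noise, as long as the orbit's shadowing constant is under control. For general smooth objectives this reduces fast saddle escape by plain gradient descent to a bound on one deterministic quantity. For generalized PCA we bounded that quantity and obtained a nearly tight global rate, both gap-dependent and gap-free, without commutativity.

Three limitations remain. Theorem 3 is informative only when $K_T$ can be bounded. Theorem 5 needs $\bar\eta\le c/\log^3(2\kappa)$ with an unoptimized constant, so it does not cover undamped preconditioned inverse iteration. Finally, the cancellation behind Eq. (8) uses that $\rho$ is a scalar, and we have not extended it to block iterations with general $B$.

## References

[1] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. NeurIPS, 2021.

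[2] J. D. Lee, M. Simchowitz, M. I. Jordan, and B. Recht. Gradient descent only converges to minimizers. COLT, 2016.

[3] S. S. Du, C. Jin, J. D. Lee, M. I. Jordan, B. Póczos, and A. Singh. Gradient descent can take exponential time to escape saddle points. NeurIPS, 2017.

[4] C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. ICML, 2017.

[5] A.-A. Muşat and N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[6] Y. Chen, Y. Chi, J. Fan, and C. Ma. Gradient descent with random initialization: fast global convergence for nonconvex phase retrieval. Math. Program., 2019.

[7] D. Stöger and M. Soltanolkotabi. Small random initialization is akin to spectral learning. NeurIPS, 2021.

[8] S.-N. Chow and K. J. Palmer. On the numerical computation of orbits of dynamical systems: the higher dimensional case. J. Complexity, 1992.

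[9] Q. Wang, R. Hu, and P. Blonigan. Least squares shadowing sensitivity analysis of chaotic limit cycle oscillations. J. Comput. Phys., 2014.

[10] Y. Kifer. *Random Perturbations of Dynamical Systems*. Birkhäuser, 1988.

[11] D. Todorov. Stochastic shadowing and stochastic stability. arXiv:1411.7604.

[12] P. F. Tupper. The relation between approximation in distribution and shadowing in molecular dynamics. arXiv:0805.3999.

[13] A. Orvieto and A. Lucchi. Shadowing properties of optimization algorithms. arXiv:1911.05206.

[14] J. Lewowicz. Lyapunov functions and topological stability. J. Differential Equations, 1980.

[15] A. V. Knyazev and K. Neymeyr. A geometric theory for preconditioned inverse iteration III. Linear Algebra Appl., 2003.

[16] F. Alimisis, D. Kressner, N. Shao, and B. Vandereycken. A preconditioned inverse iteration with an improved convergence guarantee. Preprint, 2024.

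[17] Z. Chen, X. Li, L. Yang, J. Haupt, and T. Zhao. On constrained nonconvex stochastic optimization: a case study for generalized eigenvalue decomposition. AISTATS, 2019.

[18] R. Ge, C. Jin, S. M. Kakade, P. Netrapalli, and A. Sidford. Efficient algorithms for large-scale generalized eigenvector computation and canonical correlation analysis. ICML, 2016.
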